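\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rout}{\rho^{\mathrm{out}}}
\newcommand{\Din}{D^{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of the Gradient Formula for Parameterized
Quantum Circuits with Lie Algebraic Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a parameterized quantum circuit $e^{iA}$ on $n$ qubits, where $A$ is a
combination of $p$ Pauli strings that are closed under commutation. Heidari,
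Mozakka and Szpankowski showed that the gradient of its loss is a vector of
Hadamard test values multiplied by an explicit function of a $p\times p$ matrix.
We derive this formula from one observation: to first order, changing the
parameters is the same as placing rotations before and after the unchanged
circuit. The derivation takes three displayed lines. It uses no formula for the
differential of the matrix exponential, no integral representation, and no
expansion in nested commutators. It also shows that $2p$ tests and Gaussian
elimination give the gradient exactly, with no matrix function to evaluate. A
separate lemma establishes the stated classical time $\bigO(p^3+pn)$, where the
original count gives $\bigO(p^3+p^2n)$.
\end{abstract}

\section{Introduction}

Training a parameterized quantum circuit (PQC) by gradient descent requires
derivatives that can be measured. For a single rotation $e^{itP}$ this is easy,
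since differentiation brings down the generator and a Hadamard test measures the
result \cite{MF}. For an ansatz $e^{iA}$ with $A=\sum_j a_jP_j$, the terms need
not commute, and differentiation no longer just brings down $P_j$.

Heidari, Mozakka and Szpankowski \cite[Theorem 3]{HMS} showed that Hadamard tests
still suffice when the Pauli strings $P_1,\dots,P_p$ are closed under
commutation. The gradient is then $Df(V)$, where $D$ lists the tests at the
output of the circuit, $V$ is the matrix of $i[A,\cdot\,]$, and
$f(z)=(e^z-1)/z$.

We prove this by reducing it to the case of single rotations. As $V$ is
antisymmetric, every direction in parameter space is a vector in its kernel plus
a vector in its image. The first part commutes with $A$, and the second only
conjugates $A$. Both effects pass directly through the exponential.

\subsection{Summary of the Main Results}

\begin{itemize}
\item A short, self-contained proof of $\nabla\Loss=Df(V)$
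(Theorem~\ref{thm:main}). Two slips in the printed statement have to be
corrected (Remark~\ref{rem:slips}).
\item An exact algorithm that uses $2p$ tests and only rational operations
(Corollary~\ref{cor:exact}).
\item The time bound $\bigO(p^3+pn)$ for all $p$ and $n$. The argument in
\cite{HMS} spends $\bigO(pn)$ on each of the $p$ columns of $V$, so it gives
this bound only when $n=\bigO(p)$. Lemma~\ref{lem:V} closes that gap and has no
other role.
\item Short derivations of a shadow tomography bound without the exponential
factor in \cite{HMS} (Section~\ref{sec:shadow}), and of the gradient formulas
for general Hamiltonians (Section~\ref{sec:ext}).
\end{itemize}

\subsection{Comparison With Related Methods}

The other routes to the theorem that we know begin with a formula for the
derivative of the exponential in an arbitrary direction. That formula contains
the noncommutative difficulty. Our proof differentiates only one-parameter
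groups $e^{itG}$; see Table~\ref{tab:compare}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ll}
 & Derivative that is needed & How $f$ appears\\
\midrule
Series \cite{HMS} & differential of $\exp$ & resumming nested Pauli commutators\\
Integral, via \cite{Wilcox,BC} & Duhamel's formula & evaluating $\int_0^1e^{sV}ds$\\
Spectral, via \cite{Bhatia} & Daleckii--Krein formula & divided differences on the spectrum of $A$\\
This paper & $\frac{d}{dt}e^{itG}=iGe^{itG}$ & $f(0)=1$ and $zf(z)=e^z-1$\\
\bottomrule
\end{tabular}
\caption{Routes to the identity $\nabla\Loss=Df(V)$.}
\label{tab:compare}
\end{table}

\paragraph{Commutator series:}
The proof in \cite{HMS} quotes the differential of the exponential
\cite{Rossmann}. It expands this through a binary encoding into an infinite sum
over words of Pauli strings, and matches the sum with the powers of $V$ by
induction. The same differential underlies the earlier gradient formulas of
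Foroozandeh and Singh \cite{FS} for $\mathfrak{su}(2)$ and of Wiersema et al.\
\cite{Wiersema} for $\mathfrak{su}(N)$.

\paragraph{Integral and spectral formulas:}
One can avoid the Pauli expansion by starting from Duhamel's integral
\cite{Wilcox}, which Banchi and Crooks \cite{BC} use for their stochastic shift
rule, or from the Daleckii--Krein formula \cite{Bhatia}. The starting formula
must then be proved. The usual proofs use a differential equation in an
auxiliary variable \cite{Mallik}, a limit of product formulas \cite{Hall}, or
termwise differentiation and resummation. No such step occurs here.

\paragraph{Commuting and commutator directions:}
Splitting a perturbation of a Hermitian matrix into a commuting part and a
commutator is a classical device of matrix analysis \cite{Bhatia,HP}. So is the
rule that the derivative of a matrix function $F$ at $A$ along $[A,G]$ is
$[F(A),G]$ \cite{BS}. Bathory et al.\ \cite{BBMP} also treat the differential of
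the exponential through commutator identities. These are the ideas closest to
ours, and we claim no credit for them. Our contribution is to make the splitting
inside the $p$-dimensional parameter space. There each part is a combination of
Hadamard tests, so one step gives both the formula and an algorithm.

\section{Preliminaries and Model}

\subsection{General Framework}

Let $P_1,\dots,P_p$ be distinct Pauli strings, that is, elements of
$\{I,X,Y,Z\}^{\otimes n}$. Any two commute or anticommute, and
$\tr(P_jP_k)=2^n\delta_{jk}$. For a column vector $x\in\RR^p$ write
$P(x)=\sum_jx_jP_j$. As in \cite[Section 1.1]{HMS}, the strings are \emph{closed
under commutation} if every $i[P_j,P_k]$ lies in their span. We do not assume
that they are closed under products.

Fix a state $\rho$ and an observable $O$. For parameters $a\in\RR^p$ put
\[
A=P(a),\qquad U=U(a)=e^{iA},\qquad \rout=U\rho U^\dagger,\qquad
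\Loss(a)=\tr(O\rout).
\]
The gradient $\nabla\Loss$ is a row vector, and $\partial_x$ denotes the
derivative at $a$ in the direction $x$.

\subsection{Hadamard Test}

The Hadamard test for $P_j$, placed after or before the ansatz, measures
respectively
\[
D_j=i\tr\bigl(O[P_j,\rout]\bigr),\qquad
\Din_j=i\tr\bigl(OU[P_j,\rho]U^\dagger\bigr);
\]
see \cite{MF} or \cite[Section 2.3]{HMS}. These numbers form row vectors $D$ and
$\Din$. Following \cite{HMS}, we count one such expectation value as one test.
Measurement shots are counted in Section~\ref{sec:shadow}.

\subsection{The Adjoint Matrix}

For strings closed under commutation, define the real $p\times p$ matrix $V$ by
\begin{equation}\label{eq:V}
P(Vy)=i[A,P(y)]\qquad(y\in\RR^p).
\end{equation}
We use two standard properties:
\begin{equation}\label{eq:facts}
\RR^p=\ker V\oplus\im V,\qquad UP(y)U^\dagger=P(e^Vy).
\end{equation}
The first holds because $V_{lk}=2^{-n}\,i\tr(A[P_k,P_l])$ is antisymmetric in
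$k$ and $l$. For the second, note that $i[A,\cdot\,]$ is the sum of left
multiplication by $iA$ and right multiplication by $-iA$. These two maps
commute, so the exponential of their sum is conjugation by $U$.

\section{Gradient Formulation for PQC with Pauli Decomposition}

\begin{theorem}[{\cite[Theorem 3]{HMS}}]\label{thm:main}
Let $P_1,\dots,P_p$ be closed under commutation, and let $f(z)=(e^z-1)/z$ with
$f(0)=1$. Then, at every $a\in\RR^p$,
\[
\nabla\Loss=Df(V).
\]
Moreover, $\nabla\Loss$ can be computed with $\bigO(p)$ Hadamard tests and
$\bigO(p^3+pn)$ classical time.
\end{theorem}

\begin{proof}
Write a direction $x\in\RR^p$ as $x=u+Vy$ with $Vu=0$, and put $K=P(u)$ and
$G=P(y)$. By \eqref{eq:V}, $K$ commutes with $A$ and $P(x)=K+i[A,G]$. Hence
\begin{equation}\label{eq:line}
A+tP(x)=e^{-itG}(A+tK)\,e^{itG}+\bigO(t^2).
\end{equation}
Multiply by $i$ and exponentiate. The exponential is smooth, respects
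conjugation, and factors over commuting sums, so
\begin{equation}\label{eq:circuit}
U(a+tx)=e^{-itG}\,e^{itK}\,U\,e^{itG}+\bigO(t^2).
\end{equation}
By \eqref{eq:facts}, the coefficient of $t$ is
\begin{equation}\label{eq:dU}
\partial_xU=i\bigl(K-G+UGU^\dagger\bigr)U
=iP\bigl(u+(e^V-I)y\bigr)U=iP\bigl(f(V)x\bigr)U,
\end{equation}
since $f(V)u=u$ and $f(V)V=e^V-I$. The product rule now gives
$\partial_x\Loss=i\tr\bigl(O[P(f(V)x),\rout]\bigr)=Df(V)x$, which is the
formula.

The algorithm is that of \cite{HMS}: measure $D$ with $p$ tests, build $V$, and
return $Df(V)$. Multiplying all pairs of strings builds $V$ in time
$\bigO(p^2n)$. This suffices if $n\le p$, and otherwise we use
Lemma~\ref{lem:V} in the appendix. Diagonalizing the Hermitian matrix $iV$ then
gives $f(V)$ in time $\bigO(p^3)$.
\end{proof}

The last step uses the customary cubic cost of a dense eigenvalue computation,
as does \cite{HMS}. The next corollary shows that the resource bounds hold
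without that convention.

\begin{corollary}\label{cor:exact}
The linear system $V^2M=V$ has a solution $M\in\RR^{p\times p}$, and every
solution satisfies
\[
\nabla\Loss=D(I-VM)+(\Din-D)M.
\]
Thus $2p$ tests and $\bigO(p^3+pn)$ elementary operations give $\nabla\Loss$
exactly.
\end{corollary}

\begin{proof}
A solution exists because $\im V^2=\im V$ by \eqref{eq:facts}, and Gaussian
elimination finds one. In the proof above we may take $y=Mx$ and $u=x-VMx$. The
first equality in \eqref{eq:dU} then gives $\partial_x\Loss=Du-Dy+\Din y$.
\end{proof}

With noisy test values the form $Df(V)$ is preferable. The matrix $M$ can be
large, whereas $\|f(V)\|\le1$, because $V$ is antisymmetric and $|f|\le1$ on the
imaginary axis.

\begin{example}
Take $(P_1,P_2,P_3)=(X,Y,Z)$ and $a=(0,\theta,0)$ with $\theta\ne0$. Then
$Ve_1=2\theta e_3$ and $Ve_3=-2\theta e_1$. So $e_1=Vy$ for
$y=-e_3/(2\theta)$, and
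\[
\frac{\partial\Loss}{\partial a_1}=\frac{D_3-\Din_3}{2\theta}
=\frac{D(I-e^V)e_3}{2\theta}
=\frac{\sin2\theta}{2\theta}D_1+\frac{1-\cos2\theta}{2\theta}D_3 .
\]
This agrees with the direct calculation in \cite[Appendix A]{HMS}.
\end{example}

\begin{remark}[The printed statement]\label{rem:slips}
When $P_j$ and $P_k$ anticommute, write $P_jP_k=c_{jk}P_{l(j,k)}$ with
$c_{jk}=\pm i$. Then \eqref{eq:V} reads
\[
Ve_k=2i\sum_{j:\,P_jP_k=-P_kP_j}a_j\,c_{jk}\,e_{l(j,k)} .
\]
This is \cite[Eq.~(8)]{HMS}, where $c_{jk}$ is written
$i^{\delta(\mathbf s_j,\mathbf s_k)}$, except that the sum printed there also
includes commuting pairs. Those terms must be omitted. For the strings $I,Z$
and $A=\pi I$, keeping them gives $V=2\pi iI$ and predicts a zero gradient. Yet
for $\rho=(I+X)/2$ and $O=Y$ the derivative along $Z$ is $-2$. In addition, $f$
is printed there as $(1-e^z)/z$. The stated value $f(0)=1$ and the series used
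in that proof both correspond to $(e^z-1)/z$.
\end{remark}

\section{Efficient Estimation with Shadow Tomography}\label{sec:shadow}

This section is an application and is not used in the proof of
Theorem~\ref{thm:main}. It relies on one published result.

\begin{fact}[Huang, Kueng and Preskill \cite{HKP}]\label{fact:HKP}
Let $H_1,\dots,H_p$ be Hermitian operators on $n$ qubits with $\tr H_j^2\le C$.
Random Clifford measurements on
$\bigO(\lceil C/\epsilon^2\rceil\log(2p/\delta))$ copies of a state $\sigma$
suffice to estimate all of the numbers $\tr(H_j\sigma)$ within $\epsilon$, with
probability at least $1-\delta$.
\end{fact}

\begin{corollary}
If $\tr O^2\le B$, then $\bigO(\lceil B/\epsilon^2\rceil\log(2p/\delta))$ copies
of $\rout$ suffice to estimate all coordinates of $\nabla\Loss$ within
$\epsilon$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Put $K_j=P(f(V)e_j)$ and $H_j=i[O,K_j]$, so that
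$\partial\Loss/\partial a_j=\tr(H_j\rout)$. For Hermitian $A'$, telescoping
gives $\|e^{iA'}-e^{iA}\|\le m\|e^{iA'/m}-e^{iA/m}\|$ in operator norm, and the
right side tends to $\|A'-A\|$ as $m\to\infty$. So \eqref{eq:dU} gives
$\|K_j\|=\|\partial U/\partial a_j\|\le\|P_j\|=1$. Hence $\tr H_j^2\le4B$, and
Fact~\ref{fact:HKP} applies.
\end{proof}

The bound in \cite[Theorem 5]{HMS} has a further factor $e^{pc}/(pc)$, where
$c$ bounds the $|a_j|$.

\section{Extensions}\label{sec:ext}

\subsection{General Dynamical Lie Algebras}

Let $A=\sum_ja_jG_j$ with arbitrary Hermitian $G_j$. Let $E_1,\dots,E_m$ be any
basis of a real space of Hermitian matrices that contains the $G_j$ and is
invariant under $i[A,\cdot\,]$, such as the dynamical Lie algebra. Define
$P(\cdot)$, $V$ and $D$ with $E_l$ in place of $P_l$. The map $i[A,\cdot\,]$ is
antisymmetric for the trace inner product, so \eqref{eq:facts} still holds. The
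proof of Theorem~\ref{thm:main} therefore gives
\[
\partial\Loss/\partial a_j=Df(V)g_j,
\]
where $g_j$ is the coordinate vector of $G_j$. This is the formula of
\cite[Theorem 7]{HMS}, with the signs and the factor $i$ fixed by \eqref{eq:V}.

\subsection{Pauli Strings Without Closure}

For any $P_1,\dots,P_p$, apply the last formula with all $4^n$ Pauli strings as
the basis. Substituting $f(z)=\sum_kz^k/(k+1)!$ gives
\[
\frac{\partial\Loss}{\partial a_r}
=\sum_{k\ge0}\frac{i^k}{(k+1)!}\sum_{j_1,\dots,j_k}a_{j_1}\cdots a_{j_k}\;
i\tr\Bigl(O\bigl[\,[P_{j_k},\dots[P_{j_1},P_r]\dots],\ \rout\bigr]\Bigr).
\]
The nested commutator is $2^kP_{j_k}\cdots P_{j_1}P_r$ if each string
anticommutes with the product to its right, and is zero otherwise. This is the
master formula \cite[Theorem 2]{HMS}, with commuting terms omitted as in
Remark~\ref{rem:slips}.

\section{Concluding Remarks}

The gradient formula is the first-order term of the circuit identity
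\eqref{eq:circuit}. Closure under commutation serves only to keep the generators
$K$ and $G$ in the span of the given strings. Since \eqref{eq:circuit} involves
neither $\rho$ nor $O$, it also applies to each such gate in a multilayer
circuit, with the tests placed next to that gate.

\appendix
\section{Technical Lemma and Proof}

The following lemma is needed only when there are more qubits than parameters.
The idea is to multiply strings at full length only when the outcome is not
implied by earlier products, which happens $\bigO(p)$ times. The encoding by
$2n+1$ bits appears in Cuypers \cite{Cuypers}, and elimination with phases is
standard for stabilizer tableaux \cite{AG}.

\begin{lemma}\label{lem:V}
If $P_1,\dots,P_p$ are closed under commutation, then $V$ can be computed
deterministically in time $\bigO(p^3+pn)$.
\end{lemma}

\begin{proof}
Call $(j,k,l)$ a \emph{triangle} with \emph{phase} $c$ if $P_jP_kP_l=cI$ and
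$c=\pm i$. By closure, $P_j$ and $P_k$ anticommute exactly when $(j,k)$ extends
to a triangle, and $l$ is then unique. We have $V_{lk}=2ic\,a_j$ for each
triangle, and all other entries vanish. So it suffices to find the triangles and
their phases.

\smallskip\noindent\emph{Triangles.}
Write $P_j=i^{\nu_j}X^{\xi_j}Z^{\zeta_j}$, where $\xi_j,\zeta_j\in\FF_2^n$ and
$\nu_j$ counts the factors $Y$. Put
$b_j=(\xi_j,\zeta_j,\nu_j+1)\in\FF_2^{2n+1}$. The matrices $X^\xi Z^\zeta$ are
real, so $(j,k,l)$ is a triangle exactly when $b_j+b_k+b_l=0$.

Maintain a set $J$ of coordinates, initially empty, and a binary trie of the
restrictions $b_l|_J$. Also maintain vectors $w_h\in\FF_2^p$ with
$b_h=\sum_mw_h(m)b_m$, initially the unit vectors. For each pair $(j,k)$, look
up an $l$ with $b_l|_J=(b_j+b_k)|_J$. If there is none, the pair is in no
triangle. Otherwise let $r=w_j+w_k+w_l$. If $r=0$, record the triangle. If
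$r\ne0$, compute $b_j+b_k+b_l$ in full.
\begin{itemize}
\item If the sum is nonzero, add to $J$ a coordinate where it is nonzero,
rebuild the trie, and retry the pair. This destroys a linear relation among the
$b_m|_J$ and so raises their rank. It can happen at most $p$ times; in
particular $|J|\le p$.
\item If the sum is zero, record the triangle. Choose $m$ with $r(m)=1$, and add
$r$ to every $w_h$ with $w_h(m)=1$. This preserves the invariant and makes
coordinate $m$ zero in all the $w_h$ from then on. So this too can happen at
most $p$ times.
\end{itemize}
Each of these at most $2p$ events costs $\bigO(n+p^2)$. The remaining work is
$\bigO(p)$ for each of $\bigO(p^2)$ lookups.

\smallskip\noindent\emph{Phases.}
We now know which pairs anticommute. On $p$ qubits, let $Q_j$ be $X_j$ times the
product of those $Z_k$, $k<j$, for which $P_k$ anticommutes with $P_j$. The
$Q_j$ square to $I$ and have the same commutation signs as the $P_j$. Every
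element of the group that they generate together with $iI$ can be written as
$\gamma\,Q_1^{w(1)}\cdots Q_p^{w(p)}$, with $\gamma$ a power of $i$ and
$w\in\FF_2^p$. This form is unique, since $w$ is the \emph{$X$-part} of the
element, the set of positions carrying $X$ or $Y$. Products are brought to this
form using only the squares and the commutation signs. Hence replacing each
$Q_j$ by $P_j$ defines a homomorphism $\pi$ that fixes scalars.

Maintain group elements $W_h$ with $\pi(W_h)=P_h$, initially $W_h=Q_h$, each
stored as a phase times a $p$-qubit string. For each triangle compute
$T=W_jW_kW_l$ in time $\bigO(p)$. If the $X$-part of $T$ is empty, then $T$ is a
scalar, and applying $\pi$ shows that this scalar is the phase. Otherwise
compute the phase $c$ from $P_jP_kP_l$ in time $\bigO(n)$. Choose $m$ in the
$X$-part of $T$, and multiply by $T/c\in\ker\pi$ every $W_h$ whose $X$-part
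contains $m$. This costs $\bigO(p^2)$ and removes $m$ from the $X$-parts of all
the $W_h$ for good, so it happens at most $p$ times.

Both stages take time $\bigO(p^3+pn)$.
\end{proof}

\end{document}
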